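# Load balancing of dynamical distribution networks with flow constraints and inconsistent measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a weakly connected distribution network with constant in/outflows and a saturated PI controller on every edge, when each controller measures with its own time-varying error. If the graph has a cycle, arbitrarily small errors can drive the integrators to infinity. We ask whether the storage variables are balanced nevertheless. The Hamiltonian is assumed separable, with second derivatives between two positive constants. Let the errors be bounded by $\varepsilon$, at most a fixed fraction of the length of the shortest constraint interval. We prove that the interior point condition of Wei and van der Schaft is necessary and sufficient for the imbalance to be ultimately bounded by a constant times $\varepsilon$, from every initial state. The fraction and the constant depend only on the graph and the bounds on the Hamiltonian. In particular, they do not deteriorate when a cut is loaded almost to capacity. As a condition uniform in the in/outflows, the restriction on $\varepsilon$ is optimal up to a factor of the same kind. We deduce exact load balancing under sufficiently fast asynchronous sampling and sufficiently small time-varying delays.

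## I. INTRODUCTION

In a dynamical distribution network a commodity is stored at the vertices of a graph and moved along its edges. Each flow is confined to an interval and is set by a PI controller that sees only the difference between the levels at the two ends of its edge. Wei and van der Schaft [1], continuing [2], showed that these controllers balance the load from every initial state exactly when the network satisfies the interior point condition. Their proof uses the fact that the measured differences add up to zero around each cycle. This fails once different edges use different sensors, quantizers or sampling instants.

Several lines of work are related. In [3], [4], [5], constrained networks are treated with storage bounds, optimal supply and anti-windup compensation, respectively. In [6], [7], measurement bias is shown to destroy the steady states of decentralized integral control in power networks. The remedy of [7] is a leak in the integrators. It gives input-to-state stability, with restrictions on the initial state and the error, at the price of a steady-state offset. In [8], measurement noise is analyzed for linear networks whose controllers average their integral states. A network with a single edge and a quadratic Hamiltonian is a saturated double integrator, whose response to disturbances is studied in [9], [10]. To our knowledge, no robustness result covers the unmodified controller of [1] on graphs with cycles, where the internal state need not stay bounded.

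Our question is whether the interior point condition still guarantees approximate load balancing in this situation, and how large the errors may be. One might expect the admissible error to shrink with the spare capacity of the tightest cut. We show that it does not.

Section II contains notation and a lemma on projections. Section III introduces the model and treats constant errors.

The main results are in Sections IV and V. They require a separable Hamiltonian with two-sided curvature bounds, which is more restrictive than the setting of [1]. Section IV proves a global linear bound on the ultimate imbalance, for errors that are small relative to the shortest constraint interval. Section V shows that this smallness condition has the right order, and applies the bound to outdated measurements. Section VI concludes.

Our energy function modifies the Lyapunov function of [1] by measuring it from a moving reference flow. Two devices are adapted from mechanics. The penalized maximum in Lemma 6 is in the spirit of Graf's construction in $N$-body scattering [11]. The induction on the number of edges resembles the induction on the number of walls in collision estimates for billiards [12].

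## II. PRELIMINARIES AND NOTATION

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a weakly connected directed graph without self-loops, with $n\ge2$ vertices and $m$ edges. Each column of its incidence matrix $B$ has $+1$ at the head and $-1$ at the tail of the edge. For $\mathcal A\subseteq\mathcal E$, the subscript $\mathcal A$ selects the corresponding columns of $B$ or entries of a vector. The *cut* of $S\subseteq\mathcal V$ is the set of edges with exactly one end in $S$.

The flow constraints form a box $U=\prod_e[u_e^-,u_e^+]$ with $u_e^-<u_e^+$. We put
$$\ell=\min_e\,(u_e^+-u_e^-).$$
The map $\operatorname{sat}$ is the Euclidean projection onto $U$. It is the gradient of the convex function $F(w)=\frac12|w|^2-\frac12\operatorname{dist}(w,U)^2$.

**Notation.** The Euclidean norm is $|\cdot|$ and the maximum norm is $\|\cdot\|_\infty$. For a time interval $J$, its length is $|J|$, and $\operatorname{osc}_Jx=\sup_{s,t\in J}|x(t)-x(s)|$. A *constant* is a positive number depending only on $\mathcal G$ and on the numbers $\mu,M$ in (2) below. The letters $c,C$ denote constants that may change from line to line. Constants never depend on $U$.

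For a nonempty closed convex set $P\subseteq U$ with projection $\Pi_P$, define
$$\Phi_P(w)=\tfrac12\operatorname{dist}(w,P)^2-\tfrac12\operatorname{dist}(w,U)^2\ge0,\qquad \nabla\Phi_P(w)=\operatorname{sat}(w)-\Pi_P(w).\tag{1}$$

The next lemma collects facts of a kind familiar in network optimization [13]. Its proof does not use connectedness, so it also applies to every subgraph $(\mathcal V,\mathcal A)$.

**Lemma 1.** Let $P=\{z\in U\mid Bz=\rho\}$ be nonempty.

(i) There is a $C$-Lipschitz map $p:\mathbb R^m\to\mathbb R^n$, vanishing on $P$, such that $\Pi_P(w)=\operatorname{sat}(w-B^Tp(w))$.

(ii) If $z=\operatorname{sat}(w-B^Tq)$ and $z'=\operatorname{sat}(w-B^Tq')$, then $|z-z'|\le C|B(z-z')|$.

(iii) For all $w,\tilde w$,
$$\Phi_P(w)\le p(w)^T\big(B\operatorname{sat}(\tilde w)-\rho\big)+\tfrac12|w-\tilde w|^2.$$

*Proof.* (i) For $\kappa>0$ let $p_\kappa(w)$ minimize $F(w-B^Tp)+\rho^Tp+\frac\kappa2|p|^2$. It is the unique solution of
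$$\kappa p=B\operatorname{sat}(w-B^Tp)-\rho,$$
so it vanishes on $P$. Each saturation pattern holds on a closed polyhedron of vectors $w$. There $p_\kappa$ is affine with matrix $(\kappa I+BDB^T)^{-1}BD$, where $D$ is diagonal with entries $0$ or $1$. The norm of this matrix is the largest value of $s/(\kappa+s^2)$ over the singular values $s$ of $BD$. As there are finitely many $D$, the maps $p_\kappa$ are $C$-Lipschitz uniformly in $\kappa$.

By the Arzelà–Ascoli theorem they converge along a sequence $\kappa\to0$ to a map $p$. In the limit $z=\operatorname{sat}(w-B^Tp(w))$ belongs to $P$. For $z'\in P$,
$$(w-z)^T(z'-z)=(w-B^Tp(w)-z)^T(z'-z)\le0.$$
Hence $z=\Pi_P(w)$.

(ii) Each $z_e-z'_e$ is zero or has the sign of $(B^T(q'-q))_e$. If $z_e\ne z'_e$, choose an upper level set $S$ of $q'-q$ whose cut contains $e$. All terms of $(B^T\mathbf 1_S)^T(z-z')$ are nonnegative, so $|z_e-z'_e|\le\mathbf 1_S^TB(z-z')$.

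(iii) Put $w^*=w-B^Tp(w)$ and $z=\operatorname{sat}(w^*)$. Since $F(w^*)=z^Tw^*-\frac12|z|^2$, we have
$$\Phi_P(w)=F(w)-F(w^*)-z^T(w-w^*).$$
Expand $F(w)$ and $F(w^*)$ around $\tilde w$. Because $F$ is convex with a $1$-Lipschitz gradient,
$$F(w)-F(w^*)\le\operatorname{sat}(\tilde w)^T(w-w^*)+\tfrac12|w-\tilde w|^2.$$
Now use $w-w^*=B^Tp(w)$ and $Bz=\rho$. ∎

## III. A NETWORK MODEL WITH FLOW CONSTRAINTS AND MEASUREMENT ERRORS

The storage obeys $\dot x=Bu+Ed$, where the constant in/outflows satisfy $\mathbf 1^TEd=0$. Throughout the paper we assume
$$H(x)=\sum_iH_i(x_i),\qquad H_i\in C^2(\mathbb R),\qquad 0<\mu\le H_i''\le M.\tag{2}$$
We call $\lambda=\nabla H(x)$ the vector of *levels* and $y=B^T\lambda$ the *imbalance*. The controller is that of [1], with unit gains, but on edge $e$ it receives $y_e+b_e(t)$ in place of $y_e$. The error $b$ is an arbitrary bounded measurable function.

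As in [1], write $Ed=B\bar x_c$. Replacing $u$ by $u+\bar x_c$ and the controller state $x_c$ by $x_c-\bar x_c$ removes $Ed$ and translates $U$. This leaves $\ell$ unchanged. It therefore suffices to study
$$\dot x=Bu,\qquad \dot x_c=y+b,\qquad u=\operatorname{sat}(\tilde w),\qquad \tilde w=-y-b-x_c.\tag{3}$$
The right-hand side is globally Lipschitz in the state, so solutions exist for all $t\ge0$. We write $\dot x$ for $Bu$ at every time. An edge may be reversed by changing the signs of $u_e,y_e,b_e,x_{c,e}$ and reflecting its interval.

**Definition 2** ([1]). The network satisfies the *interior point condition* if there is $z\in U\cap\ker B$ such that the edges with $u_e^-<z_e<u_e^+$ contain a spanning tree.

For $\omega\in\ker B$ we have $\omega^T\dot x_c=\omega^Tb$. Thus an error with nonzero mean around a cycle makes $x_c$ unbounded.

**Example.** Join two vertices by two parallel edges with intervals $[-1,1]$. Let $b=(\varepsilon,-\varepsilon)$ and start from $y=0$, $x_c=0$. Then $x_c=(\varepsilon t,-\varepsilon t)$, and the flows end at $(-1,1)$. A small imbalance $D\gg\varepsilon$ introduced at a late time $t$ draws no reaction for a period of about $\varepsilon t/D$. So $\dot x$ can vanish for arbitrarily long periods while $y\neq0$.

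Constant errors can be handled by a saddle-point argument, in line with the relation between cooperative control and network optimization described in [14].

**Proposition 3.** Let $U\cap\ker B\neq\emptyset$ and let $b$ be constant, of any size. Then $x$ is bounded, and $u(t)$ approaches the set of minimizers of $b^Tz$ over $U\cap\ker B$.

*Proof.* Let $z^*$ be a minimizer. By linear programming duality there is $\lambda^*$ such that $r=b+B^T\lambda^*$ satisfies $r^T(u-z^*)\ge0$ on $U$. The function
$$H(x)-x^T\lambda^*+F(\tilde w)-\tilde w^Tz^*$$
is bounded below and coercive in $x$. Its derivative along (3) is $-\dot x^T\nabla^2H\,\dot x-r^T(u-z^*)$. Hence $x$ is bounded and $u$ is Lipschitz in time. By Barbalat's lemma, $Bu\to0$ and $r^T(u-z^*)\to0$. Every limit point of $u$ is therefore a minimizer. ∎

For a generic offset, however small, the flows thus move to a vertex of $U\cap\ker B$. At a vertex the unsaturated edges form a forest. Hence, on a graph with cycles, small errors cannot be treated by linearizing at an unsaturated equilibrium.

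## IV. A CONDITION FOR LOAD BALANCING WITH TIME-VARYING ERRORS

Fix $\varepsilon>0$ and a solution of (3) with $\|b(t)\|_\infty\le\varepsilon$ for all $t$. Put
$$a=\min\Big\{\frac12,\frac{\mu}{M^2\|B\|^2}\Big\},\qquad w=-x_c-ay,\qquad v=\operatorname{sat}(w).$$
An edge $e$ is *locked* at a given time if
$$\operatorname{dist}\big(-x_{c,e},[u_e^-,u_e^+]\big)>|y_e|+\varepsilon,$$
and *unlocked* otherwise. The times at which $e$ is locked form an open set. On an interval of such times, $u_e=v_e$ is equal to a fixed endpoint $\bar u_e$ of the constraint interval.

A *frame* on a time interval $J$ is a pair $g=(\mathcal A,\rho)$, with $\mathcal A\subseteq\mathcal E$, $\rho\in\mathbb R^n$ and $|\rho|\le\varepsilon$, such that all edges outside $\mathcal A$ are locked in the interior of $J$ and
$$P_g=\{z\in U\mid Bz=\rho,\ z_e=\bar u_e\text{ for }e\notin\mathcal A\}\ne\emptyset.$$
It describes the subnetwork $(\mathcal V,\mathcal A)$ with a slow drift $\rho$. Note that $\dot x-\rho\in\operatorname{im}B_{\mathcal A}$ on $J$.

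Let $\bar x$ minimize $H$ over $x+\operatorname{im}B_{\mathcal A}$, and let $\bar\lambda=\nabla H(\bar x)$. Then $B_{\mathcal A}^T\bar\lambda=0$. With $z_g=\Pi_{P_g}(w)$ and $\Phi_g=\Phi_{P_g}(w)$, define
$$
\begin{aligned}
V_g&=H(x)-H(\bar x)+\Phi_g,\\
W_g&=y^T(u-v)-a(Bv)^T\dot\lambda-b^T(v-z_g).
\end{aligned}\tag{4}
$$

**Lemma 4.** Let $g=(\mathcal A,\rho)$ be a frame on $J=[s,t]$, and put $Y=\varepsilon+\max_J|y_{\mathcal A}|+|\rho||J|$.

(i) The quantities $\sqrt{H(x)-H(\bar x)}$, $|x-\bar x|$, $|\lambda-\bar\lambda|$ and $|y_{\mathcal A}|$ are within constant factors of each other. Moreover $\operatorname{osc}_Jx\le CY$, and if $|J|\ge1$ then $|\dot x|\le CY$ on $J$.

(ii) $W_g\le-c|\dot x|^2+C\varepsilon^2$.

(iii) $\big|V_g(t)-V_g(s)-\int_JW_g\big|\le C|\rho|\big(|J|\max_J\sqrt{V_g}+\operatorname{osc}_Jx\big)$.

(iv) If $f=(\mathcal A_f,\rho_f)$ is a frame on $J$ with $\mathcal A\subseteq\mathcal A_f$, then
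$$\int_JW_f\le\int_JW_g+V_g(s)+C\varepsilon|\rho_f-\rho||J|.$$

*Proof.* (i) The first three quantities are comparable by (2), because $\bar\lambda^T(x-\bar x)=0$. Also $y_{\mathcal A}=B_{\mathcal A}^T(\lambda-\bar\lambda)$. Conversely, write $x-\bar x=B_{\mathcal A}\xi$ with $|\xi|\le C|x-\bar x|$. Then
$$\mu|x-\bar x|^2\le(\lambda-\bar\lambda)^T(x-\bar x)=y_{\mathcal A}^T\xi,$$
so $|x-\bar x|\le C|y_{\mathcal A}|$.

On a component of $(\mathcal V,\mathcal A)$, the entries of $\bar x$ are increasing functions of the total storage of that component, and they add up to this total. The total changes at a rate at most $C|\rho|$. This gives the bound on $\operatorname{osc}_Jx$. On a subinterval of length one, the mean of $Bu$ is therefore at most $CY$ in norm, while $u$ oscillates by at most $CY$ by (3). Hence $|\dot x|\le CY$.

(ii) We have $|u-v|^2\le(u-v)^T(\tilde w-w)$ and $\tilde w-w=-(1-a)y-b$. Therefore
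$$y^T(u-v)\le-|u-v|^2+2|b||u-v|.$$
Since $\dot\lambda=\nabla^2H\,\dot x$, the choice of $a$ gives
$$-a(Bv)^T\dot\lambda\le-a\mu|\dot x|^2+aM\|B\||u-v||\dot x|\le-\tfrac{a\mu}2|\dot x|^2+\tfrac12|u-v|^2.$$
Finally, Lemma 1(ii) on $(\mathcal V,\mathcal A)$ gives
$$|v-z_g|\le C|Bv-\rho|\le C(|\dot x|+|u-v|+\varepsilon).\tag{5}$$
Insert these estimates in (4) and apply Young's inequality.

(iii) The gradient of $x\mapsto H(\bar x)$ is $\bar\lambda$. As $u-z_g$ is supported on $\mathcal A$,
$$\tfrac d{dt}\big(H(x)-H(\bar x)\big)=y^T(u-z_g)+\rho^T(\lambda-\bar\lambda).$$
By (1), $\dot\Phi_g=(v-z_g)^T(-y-b-aB^T\dot\lambda)$. Hence
$$\dot V_g=W_g+\rho^T(\lambda-\bar\lambda+a\dot\lambda).$$
Integrate and use (i).

(iv) The pair $h=(\mathcal A_f,\rho)$ is a frame with $P_g\subseteq P_h$, so $0\le\Phi_h\le\Phi_g$. Lemma 1(ii) gives
$$W_f-W_h=b^T(z_f-z_h)\le C\varepsilon|\rho_f-\rho|.$$
Since $B(z_h-z_g)=0$, we also have $W_h-W_g=b^T(z_h-z_g)=\frac d{dt}(\Phi_h-\Phi_g)$. The integral of this over $J$ is at most $\Phi_g(s)$. ∎

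Part (ii) allows the energy to grow during the long periods in which $\dot x$ is small. The next three lemmas show that if all edges of $\mathcal A$ keep unlocking at high energy, a burst of dissipation must occur.

**Lemma 5.** In the setting of Lemma 4, suppose that $|J|\ge1$ and that every edge of $\mathcal A$ is unlocked at some time in $J$. Then $\min_JV_g\le CY^2$.

*Proof.* Put $T=|J|$. We have $|u-v|\le|(\tilde w-w)_{\mathcal A}|\le CY$. By Lemma 4(i) and (5), the quantities $|\dot x|$, $|\dot w_{\mathcal A}|$ and $|v-z_g|$ are also at most $CY$. When $e\in\mathcal A$ is unlocked, $w_e$ is within $2Y$ of its constraint interval. Consequently $|(w-z_g)_{\mathcal A}|\le CYT$ throughout $J$.

The coordinates outside $\mathcal A$ cancel in $\Phi_g$. We may thus apply Lemma 1 on $(\mathcal V,\mathcal A)$, with the locked flows moved to the right-hand side of $Bz=\rho$. Along the solution, $p=p(w_{\mathcal A})$ satisfies
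$$|p|\le CYT,\qquad|\dot p|\le CY,\qquad\Phi_g\le p^T(\dot x-\rho)+CY^2.$$
The primitive of $\dot x-\rho$ that vanishes at $s$ is bounded by $CY$. Integration by parts gives $\int_J\Phi_g\le CY^2T$. Since $H(x)-H(\bar x)\le CY^2$ on $J$, the claim follows. ∎

**Lemma 6.** For every constant $\gamma$ there are constants $L\in\mathbb N$ and $\eta$ with the following property. Let $R>0$, and let $J$ consist of $L$ consecutive compact intervals, with $\operatorname{osc}_Jx\le R/\gamma$. Suppose that in each of these intervals some edge $e$ is unlocked at one time and has $|y_e|\ge\gamma R$ at a possibly different time. Then at some time in $J$ an unlocked edge has $|y_e|\ge\eta R$.

*Proof.* Suppose, to the contrary, that on $J$ every edge is locked whenever $|y_e|\ge\eta R$. Let $\phi_i=(H_i')^{-1}$, $\beta=\eta R/M$ and $\Lambda=2M/\mu$. For $\alpha\in\mathbb R$ define the storage above level $\alpha$ and a penalized version of it:
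$$G_\alpha=\sum_i(x_i-\phi_i(\alpha))_+,\qquad \tilde G_\alpha=\max_{S\subseteq\mathcal V}\Big\{\sum_{i\in S}(x_i-\phi_i(\alpha))+\beta\sum_{j=1}^{|S|}\Lambda^j\Big\}.$$
They differ by at most $C\eta R$.

We claim that $\tilde G_\alpha$ is a convex function of time on $J$. Let $S$ be a maximizer at some time, with $|S|=k$. Removing or adding one vertex cannot increase the value, so
$$\lambda_i\ge\alpha-M\beta\Lambda^k\quad(i\in S),\qquad\lambda_i\le\alpha-\mu\beta\Lambda^{k+1}=\alpha-2M\beta\Lambda^k\quad(i\notin S).$$
Every edge in the cut of $S$ has $|y_e|\ge\eta R$ and is therefore locked. Hence $\sum_{i\in S}x_i$ is affine at nearby times. The continuous function $\tilde G_\alpha$ thus has, at every interior time, a local affine minorant that touches it there. This proves the claim. The total variation of $\tilde G_\alpha$ on $J$ is then at most twice its oscillation, hence at most $CR$.

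Let $\delta=\gamma R/(5n)$. Let $\mathcal N$ be the set of points of $\delta\mathbb Z$ within $5\delta$ of some level $\lambda_i(t)$, $t\in J$. It has at most $C$ elements. On one of the $L$ intervals, say $J'$, we therefore have
$$\operatorname{osc}_{J'}G_\alpha\le CR/L+C\eta R<\frac{\delta}{2M}\qquad\text{for all }\alpha\in\mathcal N,\tag{6}$$
provided $L$ is large and $\eta$ is small. We also require $\eta R\le2\delta$.

Let $e$ be the edge provided for $J'$, with $|y_e(t_0)|\ge\gamma R$. At time $t_0$, the levels of its ends are separated by an open interval of length at least $5\delta$ that contains no level and whose lower endpoint is a level. Choose $\alpha$ so that $(\alpha-2\delta,\alpha+2\delta)$ lies in this interval and $\alpha,\alpha\pm2\delta\in\mathcal N$. As long as $S=\{i\mid\lambda_i>\alpha\}$ does not change,
$$
\begin{aligned}
G_{\alpha+2\delta}-G_\alpha&=\text{const}+\textstyle\sum_{i\in S}\big(\phi_i(\alpha+2\delta)-x_i\big)_+,\\
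G_{\alpha-2\delta}-G_\alpha&=\text{const}+\textstyle\sum_{i\notin S}\big(x_i-\phi_i(\alpha-2\delta)\big)_+.
\end{aligned}
$$
Both sums vanish at $t_0$. Move forward or backward from $t_0$ within $J'$. At the first time a level reached $\alpha\pm\delta$, one of the sums would be at least $\delta/M$, contradicting (6). Hence $|y_e|\ge2\delta$ on all of $J'$. Then $e$ is locked throughout $J'$, contrary to the hypothesis. ∎

**Lemma 7.** There is a constant $C_0$ with the following property. Let $e$ be unlocked at $t_0$, with $D=|y_e(t_0)|\ge C_0\varepsilon$, and let $C_0(1+D/\ell)\le\tau\le t_0$. Then
$$\operatorname{osc}_{[t_0-\tau,\,t_0+\tau]}x\ge\frac D{8nM}.$$

*Proof.* Take $C_0>10n+1/M$ and suppose the conclusion fails. Then each level varies by less than $D/(8n)$ on this interval. At $t_0$, the levels of the ends of $e$ are separated by a gap of length at least $D/n$ in the set of levels. Let $S$ be the set of vertices above the gap, and orient its cut out of $S$. On each cut edge $e'$,
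$$-\dot x_{c,e'}\ge\frac D{2n},\qquad\operatorname{osc}(y_{e'}+b_{e'})\le D.$$
For $10n\le r\le\tau$ it follows that $u_{e'}(t_0+r)\ge u_{e'}(t_0-r)$.

On $e$ itself, $-x_{c,e}(t_0)$ is within $2D$ of a point $\zeta\in[u_e^-,u_e^+]$, and $|y_e+b_e|\le2D$ throughout. So $\tilde w_e(t_0+r)\ge\zeta+D$ and $\tilde w_e(t_0-r)\le\zeta-D$. This gives
$$u_e(t_0+r)-u_e(t_0-r)\ge\min\{D,\ell\}.$$
The flows on the cut add up to $-\mathbf 1_S^T\dot x$. Summing over the cut and integrating over $r$, we get
$$(\tau-10n)\min\{D,\ell\}\le2\sqrt n\operatorname{osc}x\le D/M.$$
This contradicts the lower bound on $\tau$. ∎

We shall prove the following statement by induction on $k$.

**$(\mathrm P_k)$** There is a constant $K_k$ such that the following holds if $\varepsilon\le\ell/K_k$. Let $f=(\mathcal A_f,\rho_f)$ be a frame on a compact interval $I$. Let $\mathcal A\subseteq\mathcal A_f$ have at most $k$ edges, and let all edges outside $\mathcal A$ be locked in the interior of $I$. Then
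$$\int_IW_f\le K_k\,\varepsilon\big(\varepsilon+\max_I|y_{\mathcal A}|+\operatorname{osc}_Ix+|\rho_f||I|\big).$$

Given $\mathcal A$ and $R\ge\varepsilon$, divide a compact interval into *rounds*, starting at its left end. A round beginning at $s$ ends at the least $t\ge s+R/\varepsilon$ such that every edge of $\mathcal A$ is unlocked somewhere in $[s,t]$. The last round may be incomplete.

Every round either has length at most $R/\varepsilon$, or has an edge of $\mathcal A$ that is locked throughout its interior. Suppose that $(\mathrm P_{k-1})$ holds, that $\varepsilon\le\ell/K_{k-1}$, that $f$ and $\mathcal A$ are as in $(\mathrm P_k)$, and that $|y_{\mathcal A}|$ and $\operatorname{osc}x$ are at most $CR$. Using Lemma 4(ii) in the first case and $(\mathrm P_{k-1})$ in the second, we obtain
$$\int_{J'}W_f\le C\varepsilon\big(R+|\rho_f||J'|\big)\quad\text{for every subinterval }J'\text{ of a round.}\tag{7}$$

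**Lemma 8.** Assume $(\mathrm P_{k-1})$. There are constants $\theta_0\le1$, $L$ and $K'$ with the following property. Let $f$ and $g=(\mathcal A,\rho)$ be frames on a compact interval $J$, with $\mathcal A\subseteq\mathcal A_f$ and $|\mathcal A|\le k$. Suppose
$$\min\{R,\ell\}\ge K'\varepsilon,\qquad|\rho||J|\le\theta_0R,\qquad R/2\le\sqrt{V_g}\le2R\ \text{ on }J.$$
If $J$ has $N$ complete rounds, then
$$\int_JW_f\le C\varepsilon\big(R+|\rho_f||J|\big)-\varepsilon R\Big\lfloor\frac N{L+2}\Big\rfloor.$$

*Proof.* We choose $K'\ge\max\{1,K_{k-1}\}$ last; no other constant in this proof depends on it. By Lemma 4(i), $|y_{\mathcal A}|$ and $\operatorname{osc}_Jx$ are at most $CR$, so (7) applies. On each complete round Lemma 5 gives
$$R^2/4\le C\big(\varepsilon+\max|y_{\mathcal A}|+\theta_0R\big)^2.$$
For small $\theta_0$ and large $K'$, each complete round thus contains a time at which an edge of $\mathcal A$ has $|y_e|\ge\gamma R$. Here $\gamma$ is a constant, which we decrease so that $\operatorname{osc}_Jx\le R/\gamma$. Take $L$ and $\eta$ from Lemma 6.

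Consider a block $Q$ of $L+2$ consecutive complete rounds. Lemma 6, applied to the middle $L$ rounds, gives a time $t_0$ and an edge $e$, unlocked at $t_0$, with $D=|y_e(t_0)|\ge\eta R$. Necessarily $e\in\mathcal A$, so $D\le CR$. Choose a constant $C_1$ such that
$$\tau:=\frac{C_1R}{K'\varepsilon}\ge C_0(1+D/\ell).$$
If $K'\ge\max\{C_1,C_0/\eta\}$, then $\tau\le R/\varepsilon$, the interval $J^*=[t_0-\tau,t_0+\tau]$ lies in $Q$, and Lemma 7 applies. By Lemma 4(ii) and the Cauchy–Schwarz inequality,
$$\int_{J^*}W_f\le-\frac{cR^2}\tau+C\varepsilon^2\tau\le(C-cK')\varepsilon R.$$
The rest of $Q$ consists of at most $L+3$ subintervals of rounds. By (7),
$$\int_QW_f\le(C-cK')\varepsilon R+C\varepsilon|\rho_f||Q|.$$
Choose $K'$ so that $C-cK'\le-1$. Sum over disjoint blocks, and apply (7) to the at most $L+2$ remaining rounds. ∎

**Lemma 9.** $(\mathrm P_k)$ holds for $k=0,\dots,m$.

*Proof.* If $k=0$, then $u=v$ and $\dot x$ do not depend on time. By (4) and (5), $W_f\le C\varepsilon|\dot x-\rho_f|$. Since $|\dot x||I|=\operatorname{osc}_Ix$, this gives $(\mathrm P_0)$.

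Assume $(\mathrm P_{k-1})$ and $\varepsilon\le\ell/K'$. Let $f,I,\mathcal A$ be as in $(\mathrm P_k)$, and form rounds with
$$R=\varepsilon+\max_I|y_{\mathcal A}|+\operatorname{osc}_Ix.$$
If no round is complete, (7) finishes the proof. Otherwise $|I|\ge R/\varepsilon$. Let $\rho$ be the mean of $\dot x$ on $I$. Then $|\rho||I|\le R$ and $|\rho|\le\varepsilon$. The pair $g=(\mathcal A,\rho)$ is a frame, because the mean of $u$ belongs to $P_g$. By Lemma 5, the first round contains a time $t_0$ with $V_g(t_0)\le CR^2$. The part of $I$ before $t_0$ is covered by (7).

Let $\theta\le\theta_0$ and $K''\ge K'$ be constants to be chosen, and put
$$\sigma=K''\varepsilon,\qquad r(t)=\max\big\{\sqrt{V_g(t)},\sigma\big\}.$$
Divide the rest of $I$ into stages $I_j=[t_j,t_{j+1}]$ as follows. With $R_j=r(t_j)$, the stage ends as soon as $r(t)=R_j/2$, or $|\rho|(t-t_j)=\theta R_j$, or $I$ ends.

We first show that $r<2R_j$ on $I_j$. Otherwise $\sqrt{V_g}$ passes from $R_j$ to $2R_j$ on a subinterval of $I_j$, while staying between these values. Lemma 8 with $f=g$, together with Lemma 4(i) and (iii), gives
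$$3R_j^2\le C\varepsilon R_j+C\theta R_j^2,$$
where $C$ does not depend on $\theta$ or $K''$. Since $R_j\ge K''\varepsilon$, this is impossible for small $\theta$ and large $K''$. Fix such values.

Next we show that
$$\int_{I_j}W_f\le C\varepsilon\big(R_j+|\rho_f||I_j|\big).\tag{8}$$
If $R_j>2\sigma$, then $R_j/2\le\sqrt{V_g}\le2R_j$ on $I_j$, and Lemma 8 gives (8). If $R_j\le2\sigma$, Lemma 4(iii) and (iv) bound the integral by $CR_j^2+C\varepsilon|\rho_f||I_j|$. In this case $R_j^2\le2K''\varepsilon R_j$, and (8) follows again.

Every stage that ends before $I$ does satisfies
$$R_{j+1}\le\tfrac12R_j+\tfrac2\theta|\rho||I_j|.$$
Therefore $\sum_jR_j\le2R_0+4|\rho||I|/\theta\le CR$. As $R_j\ge\sigma$, there are finitely many stages. Summing (8) proves $(\mathrm P_k)$. ∎

If $U\cap\ker B\neq\emptyset$, then $(\mathcal E,0)$ is a frame on every interval. We denote its energy in (4) by $V$. It is a function of the state $(x,x_c)$ alone, and $V\ge c|y|^2$. The main result can now be stated.

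**Theorem 10.** Let $\mathcal G$ be weakly connected and let $H$ satisfy (2). There are $K,\Gamma>0$, depending only on $\mathcal G,\mu,M$, such that the following holds for all constraint intervals and all $0<\varepsilon\le\ell/K$.

(i) If $U\cap\ker B\neq\emptyset$, then every solution of (3) with $\|b(t)\|_\infty\le\varepsilon$ satisfies
$$\sqrt{V(t)}\le\sqrt{V(s)}+\Gamma\varepsilon\qquad(0\le s\le t).$$
In particular, $x$ is bounded.

(ii) The estimate
$$\limsup_{t\to\infty}\big(|y(t)|+|\dot x(t)|\big)\le\Gamma\varepsilon\tag{9}$$
holds for all initial states and all measurable errors with $\|b(t)\|_\infty\le\varepsilon$ if and only if the network satisfies the interior point condition.

*Proof.* Let $K$ exceed all the constants $K_k$ and $K'$ above.

(i) Let $g=(\mathcal A,0)$ be any frame on $[s,t]$. Let $Z$ be the maximum of $\sqrt{V_g}$ on this interval, attained at $t^*$. Lemma 4(i), (iii) and $(\mathrm P_m)$, applied on $[s,t^*]$, give $Z^2\le V_g(s)+C\varepsilon(\varepsilon+Z)$. Hence
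$$\sqrt{V_g(t)}\le\sqrt{V_g(s)}+C_2\varepsilon\tag{10}$$
for a constant $C_2$. Take $\mathcal A=\mathcal E$. In that case $\bar x$ does not depend on time, so $x$ is bounded by Lemma 4(i).

(ii) *Sufficiency.* Let $\mathcal A$ be the set of edges that are unlocked at arbitrarily large times. The other edges are locked on some half-line $[t_1,\infty)$. Since $x$ is bounded, every limit point of the time averages of $u$ lies in $\ker B$. So $g=(\mathcal A,0)$ is a frame on $[t_1,\infty)$.

By (10), $R=\limsup\sqrt{V_g}$ is finite, and $\sqrt{V_g}\ge R-C_2\varepsilon$ on $[t_1,\infty)$. Suppose $R\ge\max\{2C_2,K\}\varepsilon$. Then $R/2\le\sqrt{V_g}\le2R$ on a half-line $[t_2,\infty)$. By the choice of $\mathcal A$, the number of complete rounds in $[t_2,t]$ tends to infinity with $t$. Lemma 8 with $f=g$ and Lemma 4(iii) then give $V_g(t)\to-\infty$, which is impossible. Therefore $R\le C\varepsilon$, and
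$$\limsup_{t\to\infty}|\lambda-\bar\lambda|\le C_3\varepsilon$$
for a constant $C_3$. Here $\bar\lambda$ belongs to the frame $g$. It does not depend on time, because $\dot x\in\operatorname{im}B_{\mathcal A}$.

Suppose the entries of $\bar\lambda$ have a gap longer than $(2C_3+2)\varepsilon$. Let $S$ be the set of vertices above the gap, and orient its cut out of $S$. Eventually $-\dot x_{c,e}\ge\varepsilon$ on every cut edge, and so eventually $u_e=u_e^+$ there. Let $z$ be as in Definition 2. The spanning tree meets the cut, so
$$\sum_{e\text{ in the cut}}u_e^+>\sum_{e\text{ in the cut}}z_e=0.$$
Thus $\mathbf 1_S^Tx\to-\infty$, contradicting (i). Hence there is no such gap, and $\limsup|y|\le C\varepsilon$. The bound on $\dot x$ follows from Lemma 4(i), applied to the frame $(\mathcal E,0)$ on intervals of length one.

*Necessity.* If the interior point condition fails, then $\ker B$ does not meet the interior of $U$. By separation there is $q$ with $B^Tq\ne0$ and $q^TBu\ge0$ for all $u\in U$. So $q^Tx$ is nondecreasing, whatever the error is, while $\mathbf 1^Tx$ is conserved. Choose $\mathbf 1^Tx(0)=0$ with $q^Tx(0)$ large. Then $x$ stays far from the minimizer of $H$ on $\mathbf 1^Tx=0$. The comparison in Lemma 4(i), whose proof uses only (2), shows that $\inf_t|y(t)|$ can be made arbitrarily large. Thus (9) fails. ∎

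**Remark 11.** The linear dependence on $\varepsilon$ in (9) cannot be improved. For $z\in U\cap\ker B$, every state $(x,-z)$ is an equilibrium under the constant error $b=-y$.

Theorem 10 may also be applied from any initial time. Under the interior point condition it therefore gives
$$\limsup_{t\to\infty}\big(|y|+|\dot x|\big)\le\Gamma\limsup_{t\to\infty}\|b\|_\infty\quad\text{whenever }\limsup_{t\to\infty}\|b\|_\infty<\ell/K.\tag{11}$$
In particular, errors that tend to zero do not prevent exact load balancing, even when they are not integrable and $x_c$ diverges.

## V. THE SIZE OF ADMISSIBLE ERRORS, AND OUTDATED MEASUREMENTS

The threshold $\ell/K$ is the same for all in/outflows. Among such thresholds it has the right order, on every graph and for all interval lengths.

**Theorem 12.** Let $\mathcal G$ be weakly connected, let $H$ satisfy (2), and prescribe interval lengths $\ell_e>0$ with minimum $\ell$. There are intervals of these lengths satisfying the interior point condition, an error with $\|b(t)\|_\infty\le C\ell$, and a solution of (3) along which $x$ is unbounded.

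When terminals are allowed at all vertices, any intervals of the prescribed lengths can be translated into these by suitable in/outflows. By Proposition 3, the error in Theorem 12 cannot be constant.

*Proof.* Let $e$ have length $\ell$, and let $\mathcal T$ be a spanning tree containing $e$. Let $S$ be the component of $\mathcal T-e$ that contains the tail of $e$, and orient the cut of $S$ out of $S$. Give each cut edge $e'\neq e$ the interval $[0,\ell_{e'}]$. Give all other edges intervals symmetric about zero. Then $z=0$ verifies the interior point condition.

For $\xi\in\mathbb R$, let $X(\xi)$ be the state with total storage $-\xi$ on $S$ and $\xi$ on its complement, and with equal levels within each of the two sets. The entries of $X'$ are negative on $S$, with sum $-1$, and positive elsewhere, with sum $1$. Hence the flow $\psi(\xi)$ supported on $\mathcal T$ with $B\psi=X'$ satisfies $\psi_e=1$ and $\|\psi\|_\infty\le1$. The level difference across the cut is $\chi(\xi)=\frac d{d\xi}H(X(\xi))$, and $c\le\chi'\le C$.

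Consider the planar system
$$\dot\xi=\tfrac\ell2\operatorname{sgn}\zeta,\qquad\dot\zeta=-\chi(\xi)+\ell\operatorname{sgn}\zeta.$$
Where $\zeta\ne0$, the function $\Psi=H(X(\xi))+\frac\ell2|\zeta|$ has derivative $\ell^2/2$. Start from $\zeta(0)=0$, with $|\xi(0)|$ so large that $|\chi(\xi)|>\ell$ whenever $H(X(\xi))\ge\Psi(0)$.

All zeros of $\zeta$ are then transversal crossings. At consecutive zeros $\chi$ has opposite signs and modulus greater than $\ell$, so the zeros do not accumulate. Nor can $\zeta$ keep one sign forever: $\chi(\xi)$ would grow linearly with that sign and force a zero. So there are arbitrarily late zeros, and at each of them $H(X(\xi))=\Psi(0)+\ell^2t/2$. Since $H$ is bounded below, we also have $|\zeta|\le\zeta_0+\ell t$ for some $\zeta_0$.

It remains to realize this motion in (3). Put $x=X(\xi)$ and $u=\psi(\xi)\dot\xi$, so that $\dot x=Bu$ and $\|u\|_\infty\le\ell/2$. Define $q_e=\zeta$, $q_{e'}=\zeta-\zeta_0-\ell t\le0$ on the other cut edges, and $q=0$ elsewhere. Since $y=\chi$ on the cut and $y=0$ elsewhere,
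$$\operatorname{sat}(u+q)=u,\qquad\|\dot q+y\|_\infty\le2\ell,\qquad\|\dot y\|_\infty\le C\ell.$$
Let $\nu$ solve $\dot\nu=-\nu+u-(\dot q+y)-\dot y$ with $\nu(0)=0$. Then $\|\nu\|_\infty\le C\ell$. Set
$$b=\nu-u,\qquad x_c=-q-y-\nu.$$
Substitution gives $\dot x_c=y+b$ and $-y-b-x_c=u+q$. So $(x,x_c)$ solves (3), with $\|b\|_\infty\le C\ell$ and $x$ unbounded. ∎

Because (11) also bounds $\dot x$, it yields exact convergence when the error is caused by the motion of the network itself.

**Corollary 13.** Assume (2) and the interior point condition, and let $\bar\ell=\max_e(u_e^+-u_e^-)$. Suppose the controller on edge $e$ receives $y_e(t-\tau_e(t))$, where the functions $\tau_e:[0,\infty)\to[0,\bar\tau]$ are measurable and otherwise arbitrary. There is $c_0>0$, depending only on $\mathcal G,\mu,M$, such that if $\bar\tau\le c_0\,\ell/\bar\ell$, then $y(t)\to0$ and $\dot x(t)\to0$ along every solution.

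*Proof.* The solution satisfies (3) with $b_e(t)=y_e(t-\tau_e(t))-y_e(t)$. For $t\ge\bar\tau$,
$$\|b(t)\|_\infty\le2M\bar\tau\sup_{[t-\bar\tau,\,t]}|\dot x|.$$
With $z\in U\cap\ker B$ we have $|\dot x|=|B(u-z)|\le C\bar\ell$. For small $c_0$, the number $b_\infty=\limsup\|b\|_\infty$ is therefore less than $\ell/K$, and $2M\bar\tau\Gamma<1$. By (11), $b_\infty\le2M\bar\tau\Gamma\,b_\infty$. Hence $b_\infty=0$, and (11) gives the claim. ∎

This includes sample-and-hold measurements taken at unrelated instants on different edges.

## VI. CONCLUSIONS

Inconsistent measurements can make the integrators of a constrained distribution network diverge, and can push its flows to an extreme circulation. For Hamiltonians satisfying (2), load balancing survives both effects. For errors below a fixed fraction of the shortest constraint interval, the interior point condition is necessary and sufficient for the ultimate imbalance to be at most proportional to the error. The estimate is global and uniform in the in/outflows, and as a uniform threshold its restriction on the error has the right order.

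We have not estimated how $K$ and $\Gamma$ grow with the graph, and the values produced by the induction are very conservative. The time needed to reach the ultimate bound is not claimed to be uniform. The case of coupled Hamiltonians remains open, since Lemma 6 uses separability.
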